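# Lexicographic Derivatives for Solutions of Nonsmooth Ordinary Differential Equations in $n$ Variables Can Require $n$ Nested Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Khan and Barton showed that lexicographic derivatives of solutions of nonsmooth ordinary differential equations (ODEs) uniquely solve an auxiliary ODE, whose numerical solution they left open. In this article, it is shown that a method that samples the right-hand side at finitely many times per stage needs, in the worst case, exactly $n$ nested limits to obtain a prescribed lexicographic derivative in $n$ variables. The lower bound applies to randomized methods. It holds already for one scalar equation with $n-1$ parameters, a single maximum, and $C^\infty$ coefficients. Thus, for $n\ge2$, no such method converges on this whole family. With polynomial-time computable coefficients, the derivative can have the Turing degree of the $n$th jump. Within the family, the lower bound holds in every non-quasianalytic Denjoy–Carleman class, whereas an explicit difference scheme converges in one limit in every quasianalytic class. The same scheme converges for finite compositions of analytic functions and absolute values.

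**Keywords** Lexicographic derivatives · Sensitivity analysis · Ordinary differential equations · Solvability Complexity Index

**Mathematics Subject Classification** 49J52 · 34A36 · 65L20 · 03D78

## 1 Introduction

Methods for nonsmooth equation-solving and optimization typically request an element of Clarke's generalized Jacobian [1,2] at each iteration. Nesterov's *lexicographic derivatives* [3] are an attractive substitute, because they obey an exact chain rule. Extending work of Pang and Stewart [4] on directional derivatives, Khan and Barton [5] proved that lexicographic derivatives of an ODE solution uniquely solve a matrix ODE, called the *sensitivity system* in this article. They also placed these derivatives in the plenary hull of the generalized Jacobian.

Their conclusions about numerical methods are conditional on approximating the solution of the sensitivity system. This is not routine: the system is discontinuous in its unknown [5, Example 4.1], and each column determines the discontinuities met by the next. In [5, Section 5], it is anticipated that additional regularity will make the system tractable with little loss of generality. For compositions of analytic functions and absolute values, Khan and Barton [6] later showed that only finitely many switches occur, which supports an approach based on locating events [7]. For scalar functions of two parameters, Khan and Yuan [8] bypass the later columns and obtain a Clarke subgradient from directional derivatives. These results leave open whether the sensitivity system admits a convergent method in general, or even for $C^\infty$ data.

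The goal of this article is to show that it does not, and to measure the obstruction exactly. The measure is the least number of nested limits that a method must take, known as the *Solvability Complexity Index* [9,10]. A convergent method in the usual sense takes one limit. Applying the definition of a lexicographic derivative in $n$ variables to Euler approximations takes $n$ limits. It is shown that this number cannot be reduced, even by randomization, and even for the scalar equation

$$\frac{\mathrm dx}{\mathrm dt}=a(t)\max\Big(0,\;x+b_0(t)+\sum_{j=1}^{n-1}b_j(t)\,p_j\Big),\qquad x(0)=p_n,$$

with $C^\infty$ coefficients. If the reference trajectory is a known equilibrium, then the right-hand side of the sensitivity system can be evaluated exactly. Deterministic methods still need $n$ limits in this case, while randomized methods need exactly $n-1$ when $n\ge2$.

Among Denjoy–Carleman classes of coefficients, quasianalyticity is shown to be precisely the assumption that removes the obstruction for this equation. The obstruction is also specific to lexicographic derivatives along prescribed directions, since a standard averaging argument yields some element of Clarke's generalized Jacobian in one limit.

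Several earlier results are related. Myhill [11] showed that a computable $C^1$ function can have a noncomputable derivative. Bournez and Gozzi [12] designed discontinuous ODEs whose unique solutions encode the halting set, and related such ODEs to Turing jumps. In the present setting the discontinuities cannot be chosen freely, since all of them must come from differentiating one maximum in a Lipschitz ODE. Decision problems of arbitrarily large index appear in [10], and the use of Baire classes to bound the index from below follows Colbrook [13]. The construction below repeatedly performs a computation, records its outcome, and undoes the computation. That idea is Bennett's [14], and Kawamura [15] used cancellation of this kind to prove complexity bounds for Lipschitz ODEs.

Section 2 collects the required definitions and known results. Section 3 shows how each column of the sensitivity system can evaluate one quantifier. Section 4 deduces the lower bounds. Section 5 shows that they are attained, and treats analytic and quasianalytic data.

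## 2 Background

Throughout, $\mathbb N=\{1,2,\dots\}$, coordinate vectors are written $\mathbf e^{(j)}$, and $|J|$ is the Lebesgue measure of $J\subset\mathbb R$. Solutions of ODEs are absolutely continuous and satisfy their equations almost everywhere.

### 2.1 Lexicographic Differentiation

A function $\mathbf g$ that is Lipschitz continuous near $\mathbf x\in\mathbb R^n$ is *lexicographically smooth* at $\mathbf x$ [3] iff the iterated directional derivatives

$$\mathbf g^{(0)}:=\mathbf g'(\mathbf x;\cdot),\qquad \mathbf g^{(j)}:=[\mathbf g^{(j-1)}]'(\mathbf m^{(j)};\cdot),\quad j=1,\dots,p,$$

exist for every matrix $\mathbf M=[\mathbf m^{(1)}\cdots\mathbf m^{(p)}]$. As in [16], write

$$\mathbf g'(\mathbf x;\mathbf M):=\big[\mathbf g^{(0)}(\mathbf m^{(1)})\ \cdots\ \mathbf g^{(p-1)}(\mathbf m^{(p)})\big].$$

For $\mathbf M=\mathbf I$, this matrix is the lexicographic derivative $\mathbf J_{\mathrm L}\mathbf g(\mathbf x;\mathbf I)$. The chain rule reads $[\mathbf h\circ\mathbf g]'(\mathbf x;\mathbf M)=\mathbf h'(\mathbf g(\mathbf x);\mathbf g'(\mathbf x;\mathbf M))$.

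For a vector $\mathbf r$, let $\operatorname{sgn}\mathbf r$ be the sign of its first nonzero entry, with $\operatorname{sgn}\mathbf 0:=0$. Set $\mathbf r_+:=\mathbf r$ if $\operatorname{sgn}\mathbf r=1$, and $\mathbf r_+:=\mathbf 0$ otherwise. The *row* of a scalar function $g$ will mean $\mathbf r=(g(\mathbf x),g'(\mathbf x;\mathbf M))$, indexed from $0$. The rows of $|g|$ and $\max(0,g)$ are then $(\operatorname{sgn}\mathbf r)\mathbf r$ and $\mathbf r_+$, respectively [16].

The following is a special case of [5, Theorem 4.2].

**Theorem 2.1** *Given a locally Lipschitz continuous function $\mathbf f:[t_0,t_f]\times\mathbb R^n\to\mathbb R^n$, suppose that each $\mathbf f_t:=\mathbf f(t,\cdot)$ is lexicographically smooth, and that*

$$\frac{\mathrm d\mathbf x}{\mathrm dt}(t,\mathbf c)=\mathbf f(t,\mathbf x(t,\mathbf c)),\qquad\mathbf x(t_0,\mathbf c)=\mathbf c,\tag{1}$$

*has a solution on $[t_0,t_f]$ when $\mathbf c=\mathbf c_0$. Then each $\mathbf x_t:=\mathbf x(t,\cdot)$ is lexicographically smooth at $\mathbf c_0$. For each $\mathbf M\in\mathbb R^{n\times p}$, the mapping $t\mapsto[\mathbf x_t]'(\mathbf c_0;\mathbf M)$ uniquely solves the sensitivity system*

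$$\frac{\mathrm d\mathbf A}{\mathrm dt}(t)=[\mathbf f_t]'(\mathbf x(t,\mathbf c_0);\mathbf A(t)),\qquad\mathbf A(t_0)=\mathbf M.\tag{2}$$

For nonsingular $\mathbf M$, an affine change of variables gives $[t_0,t_f]=[0,1]$, $\mathbf c_0=\mathbf 0$ and $\mathbf M=\mathbf I$. These choices are made from now on, unless stated otherwise. Let $\mathcal F_n$ be the class of functions $\mathbf f$ satisfying the hypotheses of Theorem 2.1, and let $\mathcal F_n^0$ be the subclass on which $\mathbf f(\cdot,\mathbf 0)\equiv\mathbf 0$. With $\mathbf F:=\mathbf x(1,\cdot)$, the quantity to be computed is

$$\Xi(\mathbf f):=\mathbf A(1)=\mathbf J_{\mathrm L}\mathbf F(\mathbf 0;\mathbf I).$$

Its last diagonal entry is denoted $\Xi_{nn}(\mathbf f)$.

### 2.2 Towers of Algorithms

A *query* at a time $t$ returns the entire function $\mathbf f_t$. An *algorithm* on a class of instances is a real-valued or matrix-valued mapping $\Gamma$ with the following property. For each instance $\mathbf f$ there is a finite set $Q_\Gamma(\mathbf f)\subset[0,1]$ such that $\Gamma(\mathbf g)=\Gamma(\mathbf f)$ whenever the instance $\mathbf g$ answers the queries in $Q_\Gamma(\mathbf f)$ as $\mathbf f$ does. This covers adaptive step sizes, implicit steps, exact comparisons of real numbers, and exact lexicographic differentiation of $\mathbf f_t$.

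A *deterministic tower of height $h$* [10] is a family of algorithms $\Gamma_{N_h,\dots,N_1}$ for which

$$\lim_{N_h\to\infty}\cdots\lim_{N_1\to\infty}\Gamma_{N_h,\dots,N_1}(\mathbf f)\tag{3}$$

exists for every instance. A tower of height $0$ is a single algorithm. Adding unused indices increases the height of a tower, so excluding one height excludes all smaller heights.

In a *randomized tower*, the algorithms also depend on a random seed. Their outputs must be measurable in the seed for each instance, and the limits in (3) need only exist in probability. Deterministic towers are a special case. A tower *computes* a quantity iff, for each instance, (3) equals that quantity almost surely. It *$\delta$-approximates* the quantity iff, for each instance, (3) is entrywise within $\delta$ of it with probability at least $2/3$.

Lower bounds will be deduced from a standard problem with alternating quantifiers. Consider words $w$ over $\mathbb N$, with length $\ell(w)$ and empty word $\varnothing$. Given $d\ge0$ and $\beta\in\{0,1\}^{\mathbb N^d}$, define $\nu_w(\beta)\in\{0,1\}$ by

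$$\nu_w:=\beta_w\ \text{ if }\ell(w)=d,\qquad \nu_w:=1-\max_{i\in\mathbb N}\nu_{wi}\ \text{ if }\ell(w)<d.\tag{4}$$

The set $\{0,1\}^{\mathbb N^d}$ carries the product topology. The next lemma is a randomized form of the Baire class argument of [13].

**Lemma 2.1** *Given $d\in\mathbb N$, $\delta>0$, and instances $\mathbf f_\beta$ for $\beta\in\{0,1\}^{\mathbb N^d}$, suppose that $\Xi_{nn}(\mathbf f_\beta)=1-4\delta\,\nu_\varnothing(\beta)$. Consider a randomized tower of height $d-1$ such that, for every seed, each of its algorithms is continuous as a function of $\beta$. This tower does not $\delta$-approximate $\Xi_{nn}$.*

*Proof* Let $S_d:=\{\beta:\nu_\varnothing(\beta)=1\}$. Every $\boldsymbol\Pi^0_d$ subset of the Cantor space is the complement of a countable union of $\boldsymbol\Pi^0_{d-1}$ sets, which are understood to be clopen if $d=1$. By (4) and induction, every such subset is a continuous preimage of $S_d$. Since the Borel hierarchy is strict [17, Theorem 22.4], $S_d$ is not a $\boldsymbol\Sigma^0_d$ set.

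Suppose that the tower $\delta$-approximates $\Xi_{nn}$. Choose a continuous function $\pi:\mathbb R\to[0,1]$ that equals $1$ on $]-\infty,1-3\delta]$ and $0$ on $[1-\delta,\infty[$. By dominated convergence, each mapping $\beta\mapsto\mathbb E\,\pi(\Gamma_{N_{d-1},\dots,N_1}(\mathbf f_\beta))$ is continuous. Limits in probability pass through these expectations. Hence, their $(d-1)$-fold pointwise limit $g$ exists, with $g\ge2/3$ on $S_d$ and $g\le1/3$ elsewhere.

Whenever $g_l\to g$ pointwise,

$$\{g>c\}=\bigcup_{q,N\in\mathbb N}\ \bigcap_{l\ge N}\{g_l\ge c+1/q\}.$$

Applying this identity inductively to functions and their negatives shows that strict superlevel sets of an $h$-fold limit of continuous functions are $\boldsymbol\Sigma^0_{h+1}$. Thus, $S_d=\{g>1/2\}$ is $\boldsymbol\Sigma^0_d$, which is a contradiction. □

### 2.3 Denjoy–Carleman Classes

A *weight* is a positive sequence $\mu=(\mu_r)_{r\ge0}$ for which $\mu_0=1$ and $\mu_r/\mu_{r-1}$ is nondecreasing. For a $C^\infty$ function $u$, set

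$$\|u\|_\mu:=\sup_{r\ge0}\,\sup_t\,|u^{(r)}(t)|/\mu_r.$$

The weight is *quasianalytic* iff $\sum_r\mu_{r-1}/\mu_r=\infty$. For example, $\mu_r=r!$ is quasianalytic, while the Gevrey weights $(r!)^s$ with $s>1$ are not. A function is *flat* at a point iff it vanishes there together with all of its derivatives.

The Denjoy–Carleman theorem [18, Theorems 1.3.5 and 1.3.8] provides two facts:

- If $\mu$ is quasianalytic, then a function on $[0,1]$ with finite $\|\cdot\|_\mu$ that is flat at some point vanishes identically.
- Otherwise, there are nonnegative, nonzero functions on $\mathbb R$ with finite $\|\cdot\|_\mu$, supported in arbitrarily short intervals.

A *bump for* an open set $U\subset\mathbb R$ will mean a $C^\infty$ function that is positive on $U$ and flat at every other point. If $\mu$ is not quasianalytic, then every $U$ has a bump with arbitrarily small $\|\cdot\|_\mu$. To obtain one, cover $U$ by the positivity sets of countably many translates of the functions above, each supported in $U$, and add sufficiently small multiples of them.

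## 3 Encoding Quantifiers in a Sensitivity System

Treating parameters as constant states, the scalar equation of Section 1 becomes

$$\frac{\mathrm dx_j}{\mathrm dt}=0\quad(j<n),\qquad\frac{\mathrm dx_n}{\mathrm dt}=a(t)\max\Big(0,\;x_n+b_0(t)+\sum_{j=1}^{n-1}b_j(t)x_j\Big).\tag{5}$$

Let $\mathcal M_n(\mu)$ be the class of coefficient tuples $(a,b_0,\dots,b_{n-1})$ on $[0,1]$ whose members all have $\|\cdot\|_\mu\le1$. Let $\mathcal M_n^0(\mu)$ be the subclass on which $b_0\le0$. The corresponding right-hand sides lie in $\mathcal F_n$ and $\mathcal F_n^0$, respectively. On these two classes, a query at $t$ is allowed to return the values and *all derivatives* of the coefficients at $t$. This only strengthens the lower bounds.

The first $n-1$ rows of $\mathbf A$ in (2) are constant. Let $\mathbf y=(y_0,\dots,y_n)$ consist of $x_n(t,\mathbf 0)$ followed by the last row of $\mathbf A(t)$, and set $\mathbf b:=(b_0,\dots,b_{n-1},0)$. The rules of Section 2.1 give

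$$\frac{\mathrm d\mathbf y}{\mathrm dt}(t)=a(t)\,\big(\mathbf y(t)+\mathbf b(t)\big)_+,\tag{6}$$

with $\mathbf y(0)=\mathbf e^{(n)}$.

Varying the last entry of $\mathbf c_0$ and the last row of $\mathbf M$ in Theorem 2.1 shows that (6) has a unique solution on any compact interval $J$, from any initial value. Let $\Phi_J:\mathbb R^{n+1}\to\mathbb R^{n+1}$ send this initial value to the final value. Define the nested subspaces

$$V_j:=\{\mathbf y\in\mathbb R^{n+1}:y_0=\dots=y_{j-1}=0\},\qquad V_0:=\mathbb R^{n+1}.$$

### 3.1 Testing and Reversing

Given a bump $\varphi$ for the interior of $J$, the *test of level $j$* on $J$ is the choice of coefficients

$$a=-\varphi,\qquad\mathbf b=\begin{cases}\varphi\,\mathbf e^{(j)},&\text{if }0\le j<n,\\ \mathbf 0,&\text{if }j=n.\end{cases}$$

The following lemma shows that a test acts on coordinate $j$, unless it is blocked by a negative value in coordinate $j-1$.

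**Lemma 3.1** *For a test of level $j$ on $J$, $\Phi_J(V_j)\subset V_j$, and the following properties hold:*

1. *If $j\ge1$, $\mathbf y\in V_{j-1}$ and $y_{j-1}<0$, then $\Phi_J(\mathbf y)=\mathbf y$.*
2. *If $j<n$ and $\mathbf y\in V_j$, then $[\Phi_J(\mathbf y)]_j\le y_j$. The inequality is strict when $y_j=0$.*
3. *If $j=n$ and $\lambda>0$, then $\Phi_J(\lambda\mathbf e^{(n)})=\lambda\exp(-\int_J\varphi)\,\mathbf e^{(n)}$.*

*Proof* For $i<j$, (6) gives $|\dot y_i|\le\varphi|y_i|$, and so $V_j$ is invariant. In the situation of Property 1, $\operatorname{sgn}(\mathbf y+\mathbf b(t))=-1$ throughout $J$, so the solution is constant.

On $V_j$ with $j<n$, coordinate $j$ satisfies

$$\dot y_j=-\varphi\max(0,y_j+\varphi)\le0.$$

The zero function does not solve this equation, which proves Property 2. On $V_n$, the equation is $\dot y_n=-\varphi\max(0,y_n)$, which proves Property 3. □

**Lemma 3.2** *Given a reflection $\rho$ of $\mathbb R$ and a compact interval $J$, suppose that $a(\rho t)=-a(t)$ and $\mathbf b(\rho t)=\mathbf b(t)$ for each $t\in J$. Then $\Phi_{\rho J}\circ\Phi_J$ is the identity on $\mathbb R^{n+1}$.*

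*Proof* If $\mathbf y$ solves (6) on $J$, then $\mathbf y\circ\rho$ solves (6) on $\rho J$, with the initial and final values exchanged. The result follows from uniqueness. □

### 3.2 Nesting Infinitely Many Tests

Fix a depth $d\in\{0,\dots,n\}$ and a compact interval $I_\varnothing\subset[0,1]$. Each word $w$ with $\ell(w)\le d$ is assigned the *level* $n-\ell(w)$, and words of length $d$ are called *leaves*.

Split $I_w$ into its first quarter $L_w$, its central half $C_w$, and its last quarter $R_w$. If $w$ is not a leaf, divide $L_w$ from left to right into consecutive intervals $I_{w1},I_{w2},\dots$ with $|I_{wi}|=2^{-i}|L_w|$. These accumulate at the right endpoint of $L_w$. Choose a bump $\varphi_w$ for the interior of each $C_w$. Let $T_w$ be the mapping $\Phi_{C_w}$ of the test that uses $\varphi_w$ and has the level of $w$.

Given $\beta\in\{0,1\}^{\mathbb N^d}$, define coefficients on each $I_w$, starting from the leaves.

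- A leaf with $\beta_w=1$ is *on*. It carries its test on $C_w$, and zero coefficients on the rest of $I_w$.
- A leaf with $\beta_w=0$ is *off*. Its coefficients are the same, except that $a=0$.
- For any other word, $L_w$ carries the coefficients already defined on the intervals $I_{wi}$, and $C_w$ carries the test for $w$. The coefficients on $R_w$ are obtained from those on $L_w$ as in Lemma 3.2, by reflection about the midpoint of $I_w$.

Each $\varphi_w$ occurs in $2^{\ell(w)}$ isometric copies. The positivity sets of all of these copies, over all words, are disjoint. In particular,

$$\sum_w2^{\ell(w)}|C_w|\le|I_\varnothing|.\tag{7}$$

The bumps will always satisfy $\sup|\varphi_w^{(r)}|\le K_r|C_w|$, for constants $K_r$ independent of $w$. By (7), the coefficients are then sums of signed copies that converge in every $C^r$ norm, and are therefore $C^\infty$.

**Proposition 3.1** *For each word $w$ of level $j$, the restriction of $\Phi_{I_w}$ to $V_j$ coincides with $T_w$ if $\nu_w(\beta)=1$, and with the identity if $\nu_w(\beta)=0$. In particular,*

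$$\Phi_{I_\varnothing}(\lambda\mathbf e^{(n)})=\lambda\exp\Big(-\nu_\varnothing(\beta)\int\varphi_\varnothing\Big)\mathbf e^{(n)},\qquad\forall\lambda>0.\tag{8}$$

*Proof* The proof is by induction on the level. For leaves, the claim holds by construction. Consider any other word $w$, of level $j$, and any $\mathbf y\in V_j$. The words $wi$ have level $j-1$, and

$$\Phi_{I_w}=\Phi_{R_w}\circ T_w\circ\Phi_{L_w}.$$

Since solutions are continuous, $\Phi_{L_w}$ is the pointwise limit of $\Phi_{I_{wi}}\circ\dots\circ\Phi_{I_{w1}}$ as $i\to\infty$.

First, suppose that $\nu_w=1$, so that every $\nu_{wi}$ vanishes. By the inductive assumption, $\Phi_{L_w}$ is the identity on $V_{j-1}$. By Lemma 3.2, so is $\Phi_{R_w}$. Since $T_w(\mathbf y)\in V_j\subset V_{j-1}$, it follows that $\Phi_{I_w}(\mathbf y)=T_w(\mathbf y)$.

Next, suppose that $\nu_w=0$, and let $i$ be the least index with $\nu_{wi}=1$. The solution enters $I_{wi}$ at $\mathbf y$, for which $y_{j-1}=0$. By Property 2 of Lemma 3.1, it leaves $I_{wi}$ at a point of $V_{j-1}$ whose coordinate $j-1$ is negative. Each later interval $I_{wl}$ maps $V_{j-1}$ into itself without increasing this coordinate. Thus, $\mathbf z:=\Phi_{L_w}(\mathbf y)$ lies in $V_{j-1}$, with $z_{j-1}<0$. Property 1 gives $T_w(\mathbf z)=\mathbf z$, and Lemma 3.2 gives $\Phi_{R_w}(\mathbf z)=\mathbf y$.

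This completes the induction. Equation (8) follows from Property 3. □

*Remark 3.1* The proof uses only one fact about a leaf that is off: it acts as the identity on $V_{n-d}$. When $d<n$, there is a second way to achieve this. Keep $a=-\varphi_w$, and let $b_0$ be negative almost everywhere on $C_w$. For $\mathbf y\in V_1$, the right-hand side of (6) then vanishes almost everywhere on $I_w$. Proposition 3.1 remains valid when leaves are switched off in this way, provided that the resulting $b_0$ is smooth.

## 4 Lower Bounds for Lexicographic Derivatives of ODE Solutions

This section applies Proposition 3.1 first to towers of algorithms, and then to a single computable ODE.

### 4.1 Counting Limits

Given a non-quasianalytic weight $\mu$, take $I_\varnothing=[0,1]$, and choose the bumps so that $\|\varphi_w\|_\mu\le|C_w|$. By (7), the construction produces instances $\mathbf f_\beta$ of $\mathcal M_n(\mu)$. By (8),

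$$\Xi(\mathbf f_\beta)=\operatorname{diag}\big(1,\dots,1,\;1-4\delta\,\nu_\varnothing(\beta)\big),\qquad\delta:=\tfrac14\Big(1-\exp\Big(-\int\varphi_\varnothing\Big)\Big)>0.\tag{9}$$

The same $\varphi_\varnothing$ may be used for every $n$, so $\delta$ depends only on $\mu$.

**Theorem 4.1** *Given a non-quasianalytic weight $\mu$ and any $n\in\mathbb N$, no randomized tower of height $n-1$ $\delta$-approximates $\Xi_{nn}$ on $\mathcal M_n(\mu)$.*

*Proof* Use the construction with $d=n$. At any fixed time, all copies of the bumps are flat, with at most one exception. The answer to a query therefore depends on at most one entry of $\beta$. Hence, $\beta\mapsto\Gamma(\mathbf f_\beta)$ is locally constant for every algorithm $\Gamma$. The result follows from (9) and Lemma 2.1. □

In particular, when $n\ge2$, no sequence of algorithms converges in probability to the solution of (2) at $t=1$ on all of $\mathcal M_n(\mu)$.

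Part of this difficulty could be attributed to errors in the reference trajectory $\mathbf x(\cdot,\mathbf 0)$. On $\mathcal M^0_n(\mu)$, that trajectory is identically zero, and a query reveals the exact right-hand side of (2). The next theorem shows that this information saves no limit for deterministic methods, and at most one for randomized methods.

**Theorem 4.2** *Given a non-quasianalytic weight $\mu$ and any $n\in\mathbb N$, the following statements hold on $\mathcal M_n^0(\mu)$:*

1. *No deterministic tower of height $n-1$ $\delta$-approximates $\Xi_{nn}$.*
2. *If $n\ge2$, no randomized tower of height $n-2$ $\delta$-approximates $\Xi_{nn}$.*

*Proof* With $d=n-1$, the construction contains no test of level $0$, and so $b_0\equiv0$. The proof of Theorem 4.1 then yields Statement 2.

For Statement 1, consider a deterministic tower of height $n-1$, and list its algorithms as $\Gamma_1,\Gamma_2,\dots$, with repetitions if necessary. List the words of length $n$ as $v_1,v_2,\dots$. Start from the construction with $d=n-1$ and every leaf on. For each word $v_r=wi$, a bump $\psi_{v_r}$ will be chosen for the interior of $C_w$ with finitely many points removed, such that $\|\psi_{v_r}\|_\mu\le2^{-r-n}$. Given $\beta\in\{0,1\}^{\mathbb N^n}$, define $\mathbf f_\beta$ by setting

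$$b_0:=-\sum_{i\in\mathbb N}\beta_{wi}\,\psi_{wi}\quad\text{on }I_w$$

for each leaf $w$, and reflecting as before. Each $\psi_{v_r}$ has $2^{n-1}$ copies, so $\|b_0\|_\mu\le1$. Thus, $\mathbf f_\beta$ is an instance of $\mathcal M_n^0(\mu)$.

The bumps are chosen recursively. Suppose that those for $v_1,\dots,v_{r-1}$ have been chosen. Then $\mathbf f_\beta$ is defined for the finitely many $\beta$ that vanish outside these words. Let $Q_r$ be the union of the sets $Q_{\Gamma_q}(\mathbf f_\beta)$ over these $\beta$ and all $q\le r$. This set is finite, and contains $Q_1,\dots,Q_{r-1}$. With $v_r=wi$, remove from the interior of $C_w$ every point that has a copy in $Q_r$. Let $\psi_{v_r}$ be a sufficiently small bump for the remaining open set.

For $s\ge r$, every copy of $\psi_{v_s}$ is flat on $Q_r$. Hence, for any $\beta$, setting the entries $\beta_{v_s}$ with $s\ge r$ to zero changes no answer to a query in $Q_r$. Since $Q_r$ contains the query set of $\Gamma_r$ for the truncated instance, $\Gamma_r(\mathbf f_\beta)$ depends only on $\beta_{v_1},\dots,\beta_{v_{r-1}}$. It is therefore continuous in $\beta$.

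If every $\beta_{wi}$ vanishes, then the leaf $w$ is on. Otherwise, $b_0<0$ almost everywhere on $C_w$, and the leaf is off in the sense of Remark 3.1. Thus, $w$ is on exactly when $\nu_w(\beta)=1$, with (4) applied at depth $n$. Equation (9) follows, and Lemma 2.1 applies with $d=n$. □

*Remark 4.1* Appending constant states shows that, for every $k\le n$, column $k$ of $\mathbf A(1)$ requires $k$ limits on $\mathcal F_n$.

Subgradients of convex ODE solutions are one of the applications in [5]. The following corollary shows that prescribed lexicographic subgradients of convex systems are subject to the same bound, at the cost of one extra state.

**Corollary 4.1** *Given a non-quasianalytic weight $\mu$ and coefficients in $\mathcal M_n(\mu)$, set $s:=b_0+\sum_{j=1}^{n-1}b_jp_j$. Consider the following ODE in $(\mathbf p,u,v)\in\mathbb R^{n+1}$:*

$$\dot{\mathbf p}=\mathbf 0,\qquad\dot u=(1+a)\max(v,u+s)+v,\qquad\dot v=\max(v,u+s)+(1+a)v.$$

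*Each component of its right-hand side is convex in the state, and each component of its solution is convex in the initial condition. No randomized tower of height $n-1$ $(\delta/2)$-approximates $\Xi$ on this class.*

*Proof* Since $|a|\le1$, the last two right-hand sides are convex in $(\mathbf p,u,v)$ and nondecreasing in $(u,v)$. All Picard iterates are therefore convex in the initial condition, as is their limit.

The difference $x:=u-v$ satisfies $\dot x=a\max(0,x+s)$, and the first $n$ coordinate directions leave $v(0)=0$. Hence, $\Xi_{nn}$ for (5) is the difference between the $(n,n)$ and $(n+1,n)$ entries of $\Xi$ for the present system. The result follows from Theorem 4.1. □

### 4.2 Encoding Turing Jumps

The preceding theorems concern sampled data. The next result concerns one fixed ODE, for which a complete program is available. Let $\emptyset^{(n)}$ denote the $n$th Turing jump of the empty set [19], so that $\emptyset^{(1)}$ is the halting set. A function on $[0,1]$ is *polynomial-time computable* iff its value at $t$ can be found within $2^{-N}$ in time polynomial in $N$, given access to approximations of $t$.

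**Theorem 4.3** *For each $n\in\mathbb N$, there exist polynomial-time computable $C^\infty$ coefficients in (5) for which $\mathbf J_{\mathrm L}\mathbf F(\mathbf 0;\mathbf I)=\operatorname{diag}(1,\dots,1,\lambda)$, where $\lambda$ has the Turing degree of $\emptyset^{(n)}$.*

*Proof* Let $P\subset\mathbb N$ be the complement of $\emptyset^{(n)}$. By Post's theorem [19], $P$ is a $\Pi^0_n$ set, and so

$$i\in P\iff\neg\exists w_1\,\neg\exists w_2\cdots\neg\exists w_n:\ \beta^{(i)}_w=1.$$

Here $\beta^{(i)}_w=1$ means that a certain fixed machine halts on the input $(i,w_1,\dots,w_{n-1})$ within $w_n$ steps. Thus, $i\in P$ iff $\nu_\varnothing(\beta^{(i)})=1$.

On each interval $[1-2^{1-i},1-2^{-i}]$, carry out the construction of Section 3.2 with $d=n$ and $\beta=\beta^{(i)}$. Let the coefficients vanish at $t=1$. Set $\theta(s):=\exp(-1/s-1/(1-s))$ on $]0,1[$, extended by zero. Take $\varphi_w$ to be $2^{-1/|I_w|}\theta$, transported affinely from $[0,1]$ to $C_w$. Then

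$$\sup|\varphi_w^{(r)}|\le2^{-1/|I_w|}\,(2/|I_w|)^r\sup|\theta^{(r)}|\le K_r|C_w|,$$

with $K_r$ independent of $i$ and $w$. Summing (7) over $i$ shows that the coefficients are $C^\infty$ on $[0,1]$.

To evaluate a coefficient within $2^{-N}$, all copies with $|I_w|<1/N$ may be ignored, since they have disjoint positivity sets and heights below $2^{-N-1}$. At most $2N$ copies remain. Their endpoints are dyadic, and their indices $i,w_1,w_2,\dots$ are at most $\log_2N$. These copies and their bits can therefore be listed in polynomial time. Since $\theta$ is polynomial-time computable, so are the coefficients.

Let $\kappa:=\int_0^1\theta$, which is computable and positive. The root bump on the $i$th interval has the integral $\kappa\,2^{-(2^i+i+1)}$. Applying (8) on successive intervals and passing to $t=1$ gives $\mathbf y(1)=\lambda\mathbf e^{(n)}$, with

$$-\frac{\log\lambda}{\kappa}=\sum_{i\in P}2^{-(2^i+i+1)}.$$

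The binary expansion of this number records $P$ at computable positions, and has zeros elsewhere. Hence, $\lambda$ and $P$ are Turing equivalent. □

## 5 Upper Bounds for Generalized Derivatives of ODE Solutions

The algorithms in this section are explicit. The deterministic ones use only arithmetic and point values of $\mathbf f$, and the randomized one uses directional derivatives of $\mathbf f_t$.

### 5.1 Attaining the Lower Bounds

Given $\boldsymbol\tau\in\,]0,1]^n$, set $\sigma_0:=1$ and $\sigma_j:=\tau_1\cdots\tau_j$. For a function $\mathbf G$ of $n$ variables, define

$$\mathbf D_k(\boldsymbol\tau;\mathbf G):=\frac{\mathbf G(\sigma_1,\dots,\sigma_k,0,\dots,0)-\mathbf G(\sigma_1,\dots,\sigma_{k-1},0,\dots,0)}{\sigma_k}.$$

Let $\mathbf E_N(\mathbf c)$ be the result of $N$ equal explicit Euler steps for (1). For each $\mathbf f\in\mathcal F_n$, the classical estimate $\mathbf E_N(\mathbf c)-\mathbf F(\mathbf c)=O(1/N)$ holds uniformly for $\mathbf c$ near $\mathbf 0$.

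Let $\mathbf B_{N_n,\dots,N_1}$ be the matrix with the columns $\mathbf D_k(\boldsymbol\tau;\mathbf E_{N_1^2})$, where $\tau_j:=1/N_j$. For sufficiently large $N_1$,

$$\mathbf B_{N_n,\dots,N_1}\mathbf e^{(k)}-\mathbf D_k(\boldsymbol\tau;\mathbf F)=O(N_2\cdots N_k/N_1).\tag{10}$$

**Proposition 5.1** *The matrices $\mathbf B_{N_n,\dots,N_1}$ form a deterministic tower of height $n$ that computes $\Xi$ on $\mathcal F_n$. If $n\ge2$, then a randomized tower of height $n-1$ computes $\Xi$ on $\mathcal F_n^0$.*

*Proof* Let $\mathbf G:=\mathbf F'(\mathbf 0;\cdot)$. By the definition of the directional derivative,

$$\lim_{\tau_1\downarrow0}\mathbf D_k(\boldsymbol\tau;\mathbf F)=\mathbf D_k\big((1,\tau_2,\dots,\tau_n);\mathbf G\big).\tag{11}$$

For $k=1$, this is $\mathbf A(1)\mathbf e^{(1)}$. For $k\ge2$, it is a quotient of the same form for $\mathbf G$, based at $\mathbf e^{(1)}$, in the directions $\mathbf e^{(2)},\dots,\mathbf e^{(k)}$. Letting $\tau_2,\dots,\tau_k$ tend to zero in turn therefore gives $\mathbf F^{(k-1)}(\mathbf e^{(k)})=\mathbf A(1)\mathbf e^{(k)}$. The error (10) vanishes in the innermost limit, which proves the first claim.

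On $\mathcal F_n^0$, Theorem 2.1 gives $\mathbf G(\mathbf d)=\mathbf z(1)$, where

$$\dot{\mathbf z}=\mathbf g(t,\mathbf z):=[\mathbf f_t]'(\mathbf 0;\mathbf z),\qquad\mathbf z(0)=\mathbf d.$$

The function $\mathbf g$ is measurable in $t$, is Lipschitz continuous in $\mathbf z$ with some constant $L$, and vanishes at $\mathbf z=\mathbf 0$. Apply the randomized Euler method [20]:

$$\mathbf Z_{i+1}:=\mathbf Z_i+N^{-1}\mathbf g(s_i,\mathbf Z_i),\qquad\mathbf Z_0:=\mathbf d,$$

where $t_i:=i/N$ and the $s_i$ are independent and uniform on $[t_i,t_{i+1}]$. The random vectors

$$\boldsymbol\xi_i:=\int_{t_i}^{t_{i+1}}\mathbf g(s,\mathbf z(t_i))\,\mathrm ds-N^{-1}\mathbf g(s_i,\mathbf z(t_i))$$

are independent, have mean zero, and are $O(1/N)$. Their partial sums thus have expected norm $O(N^{-1/2})$. Moreover,

$$\mathbf z(t_{i+1})=\mathbf z(t_i)+N^{-1}\mathbf g(s_i,\mathbf z(t_i))+\boldsymbol\xi_i+O(N^{-2}).$$

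It follows that

$$\mathbb E\|\mathbf z(t_i)-\mathbf Z_i\|\le\frac LN\sum_{l<i}\mathbb E\|\mathbf z(t_l)-\mathbf Z_l\|+O(N^{-1/2}).$$

The discrete Gronwall inequality gives $\mathbb E\|\mathbf G(\mathbf d)-\mathbf Z_N\|=O(N^{-1/2})$.

Now use this approximation, with $N=N_2^4$, in the right-hand side of (11). The expected error in the quotient is $O(N_3\cdots N_k/N_2)$, which vanishes as $N_2\to\infty$. The limits in $N_2,\dots,N_n$ thus form the required tower. □

**Corollary 5.1** *Given $n\ge2$ and a non-quasianalytic weight $\mu$, the least heights of towers that compute $\Xi$ are as follows.*

| Class | Deterministic | Randomized |
|---|---|---|
| $\mathcal F_n$ or $\mathcal M_n(\mu)$ | $n$ | $n$ |
| $\mathcal F_n^0$ or $\mathcal M_n^0(\mu)$ | $n$ | $n-1$ |

*Moreover, for each computable $\mathbf f\in\mathcal F_n$, $\Xi(\mathbf f)$ is computable from $\emptyset^{(n)}$. The degree in Theorem 4.3 is therefore the highest possible.*

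*Proof* The table combines Theorems 4.1 and 4.2 with Proposition 5.1. For computable $\mathbf f$, the matrices $\mathbf B_{N_n,\dots,N_1}$ are uniformly computable. Each limit costs at most one jump, since the jump can locate an index beyond which a convergent sequence varies by at most a given tolerance. □

For comparison, the classical device of averaging [21] gives an element of Clarke's generalized Jacobian in one limit, whatever the dimension.

**Proposition 5.2** *There is a deterministic tower of height $1$ on $\mathcal F_n$ whose limit always lies in $\partial\mathbf F(\mathbf 0)$.*

*Proof* For small $\tau>0$, let $\mathbf H_\tau$ be the average of $\mathbf{JF}$ over $[-\tau,\tau]^n$. Its $j$th column is the average of

$$\frac{\mathbf F(\tau(\mathbf u+\mathbf e^{(j)}))-\mathbf F(\tau(\mathbf u-\mathbf e^{(j)}))}{2\tau}$$

over $\{\mathbf u\in[-1,1]^n:u_j=0\}$. By directional differentiability and dominated convergence, $\mathbf H_\tau$ has a limit as $\tau\downarrow0$. This limit lies in $\partial\mathbf F(\mathbf 0)$, because $\partial\mathbf F$ is upper-semicontinuous with compact convex values [1].

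The integrand is Lipschitz continuous in $\mathbf u$, uniformly in $\tau$. Hence, taking $\tau=1/N$, replacing $\mathbf F$ by $\mathbf E_{N^2}$, and using a midpoint rule of mesh $1/N$ changes $\mathbf H_\tau$ by $O(1/N)$. □

### 5.2 Recovering a Single Limit

A function $\mathbf f$ is *abs-factorable* [6,22] iff its components occur in a finite list $v_1,v_2,\dots$ of the following kind. The list begins with $t,x_1,\dots,x_n$. Each later $v_i$ is either $|v_q|$ for some $q<i$, or $\chi_i(v_1,\dots,v_{i-1})$, where $\chi_i$ is $C^2$ on an open set containing the values of its arguments. If every $\chi_i$ is analytic, then $\mathbf f$ is *analytically abs-factorable*.

Let $\mathbf r_i(t)=(r_{i,0}(t),\dots,r_{i,n}(t))$ be the row of $v_i(t,\cdot)$ at $\mathbf x(t,\mathbf 0)$, in the directions $\mathbf A(t)$. These rows are bounded and measurable. Let $\omega(\varepsilon)$ be the measure of the set of times at which some argument of an absolute value has a nonzero row whose first nonzero entry has magnitude at most $\varepsilon$. The following lemma shows that $\omega$ controls how widely the steps $\tau_j$ need to be separated.

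**Lemma 5.1** *Given an abs-factorable $\mathbf f\in\mathcal F_n$, there exist $C,K>0$ such that, for each $k\le n$ and each $\boldsymbol\tau\in\,]0,1]^n$ with $\tau_1$ sufficiently small,*

$$\big\|\mathbf D_k(\boldsymbol\tau;\mathbf F)-\mathbf A(1)\mathbf e^{(k)}\big\|\le C\sum_{j=1}^k\frac{\tau_j+\omega(K\tau_j)}{\tau_{j+1}\cdots\tau_k}.$$

*Proof* In this proof, $C$ denotes various constants independent of $t$ and $\boldsymbol\tau$. Fix $l\in\{0,\dots,n\}$, truncate all rows after entry $l$, and set

$$\boldsymbol\sigma:=(\sigma_0,\dots,\sigma_l),\qquad\mathbf z(t):=\mathbf x(t,\mathbf 0)+\sum_{j=1}^l\sigma_j\mathbf A(t)\mathbf e^{(j)}.$$

It will be shown that $\mathbf z$ nearly solves (1). Define $\Delta_i(t):=v_i(t,\mathbf z(t))-\langle\mathbf r_i(t),\boldsymbol\sigma\rangle$, which vanishes for the initial members of the list.

Each $v_i$ is locally Lipschitz continuous, and so $v_i(t,\mathbf z(t))-v_i(t,\mathbf x(t,\mathbf 0))=O(\sigma_1)$. For a smooth step, Taylor's theorem and the chain rule therefore give

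$$|\Delta_i|\le C\Big(\sigma_1^2+\sum_{q<i}|\Delta_q|\Big).$$

For a step $v_i=|v_q|$, the triangle inequality gives

$$|\Delta_i|\le|\Delta_q|+\eta_q,\qquad\eta_q:=|\langle\mathbf r_q,\boldsymbol\sigma\rangle|-(\operatorname{sgn}\mathbf r_q)\langle\mathbf r_q,\boldsymbol\sigma\rangle.$$

Choose $K$ to bound the $1$-norms of all untruncated rows. If the entries $0,\dots,l-1$ of $\mathbf r_q(t)$ vanish, then $\eta_q(t)=0$. Otherwise, let the first nonzero entry have the index $j-1$, with $1\le j\le l$. The later entries contribute at most $K\sigma_j$ in magnitude to $\langle\mathbf r_q(t),\boldsymbol\sigma\rangle$. Hence, $\eta_q(t)\le2K\sigma_j$, and $\eta_q(t)=0$ unless $|r_{q,j-1}(t)|\le K\tau_j$. It follows that

$$\int_0^1\eta_q\le2K\sum_{j=1}^l\sigma_j\,\omega(K\tau_j).$$

By (1) and (2), the components of $\mathbf f(t,\mathbf z(t))-\dot{\mathbf z}(t)$ are among the $\Delta_i(t)$ for almost every $t$. Induction along the list, followed by Gronwall's inequality, yields

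$$\Big\|\mathbf F(\sigma_1,\dots,\sigma_l,0,\dots,0)-\mathbf F(\mathbf 0)-\sum_{j=1}^l\sigma_j\mathbf A(1)\mathbf e^{(j)}\Big\|\le C\Big(\sigma_1^2+\sum_{j=1}^l\sigma_j\,\omega(K\tau_j)\Big).$$

Subtracting the expansions for $l=k$ and $l=k-1$, and dividing by $\sigma_k$, proves the lemma. □

The next theorem collapses the $n$ limits into one. Its scheme requires neither event location nor tests for equality. Example A.1, in the appendix, shows that applying Euler's method directly to (1) and (2) does not achieve this.

**Theorem 5.1** *Suppose that either of the following conditions holds:*

- *$\mathbf f\in\mathcal F_n$ is analytically abs-factorable,*
- *$\mathbf f$ is given by (5), with coefficients in $\mathcal M_n(\mu)$ for a quasianalytic weight $\mu$.*

*Set $N_n:=N$, and $N_j:=2^{N_{j+1}}$ for each $j<n$. Then $\mathbf B_{N_n,\dots,N_1}\to\Xi(\mathbf f)$ as $N\to\infty$.*

*Proof* In the second case, $\mathbf f$ is also abs-factorable, as is seen by extending the coefficients smoothly and writing $\max(0,s)=(s+|s|)/2$.

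It suffices to show that $\omega(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma\in\,]0,1]$. Indeed, each term with $j<k$ in Lemma 5.1 is then $O(N_{j+1}^n2^{-\gamma N_{j+1}})$, and the term with $j=k$ is $O(N_k^{-\gamma})$. These tend to zero, as does the error (10).

Consider the first case. It will be shown by induction on $j$ that all $r_{i,j}$ are piecewise analytic, in the sense defined in the appendix. For $j=0$, this is Lemma A.1.

Suppose that the claim holds for all indices below $j$. Refine the partition so that each of these earlier entries is either identically zero or nowhere zero on the interior of each piece. On one piece, the entries $r_{i,j}$ are obtained from $\mathbf A(t)\mathbf e^{(j)}$ by steps of three kinds. A smooth step of $\mathbf f$ becomes a linear combination whose coefficients are analytic in $t$ near the closed piece. An absolute value becomes multiplication by a fixed sign if an earlier entry of its argument's row is nonzero, and remains an absolute value otherwise. Thus, column $j$ of (2) is an analytically abs-factorable ODE on this piece, and Lemma A.1 completes the induction.

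A function that is analytic near a compact interval, and is not identically zero, has finitely many zeros there, each of finite order. Hence, for some $\gamma\in\,]0,1]$,

$$\omega(\varepsilon)\le\sum_{i,j}\big|\{t:0<|r_{i,j}(t)|\le\varepsilon\}\big|=O(\varepsilon^\gamma).$$

Now consider the second case. The only argument of an absolute value has the row $\mathbf s:=\mathbf y+\mathbf b$. By (6), $\dot{\mathbf s}=a\,\mathbf s_++\dot{\mathbf b}$. Let $j$ be the least index for which $b_j\not\equiv0$, with $j:=n$ if there is none. Then $s_i\equiv0$ for each $i<j$, so that

$$\dot s_j=a\max(0,s_j)+\dot b_j,\qquad\omega(\varepsilon)\le\big|\{t:|s_j(t)|\le\varepsilon\}\big|.$$

If $b_j$ is constant, which includes the case $j=n$, then $s_j(0)\ne0$ and $|s_j|\ge|s_j(0)|/\mathrm e$. Thus, $\omega$ vanishes near zero.

Otherwise, quasianalyticity implies that $b_j-b_j(t)$ is not flat at $t$, for any $t$. Hence, $\dot b_j$ has finitely many zeros, each of finite order. There are then a nonempty finite set $Z\subset[0,1]$, some $c>0$, and some $q\in\mathbb N$ for which

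$$|\dot b_j(t)|\ge c\operatorname{dist}(t,Z)^q,\qquad\forall t\in[0,1].$$

For $\varepsilon\le1$, the times at which $c\operatorname{dist}(t,Z)^q\ge2\sqrt\varepsilon$ form a bounded number of intervals. On each of them, $\dot b_j$ has a fixed sign. Wherever $|s_j|\le\varepsilon$ on such an interval, $\dot s_j$ has that same sign and magnitude at least $\sqrt\varepsilon$. Thus, $s_j$ passes through $[-\varepsilon,\varepsilon]$ at most once per interval, in a time of at most $2\sqrt\varepsilon$. The remaining times have measure $O(\varepsilon^{1/(2q)})$. Therefore, $\omega(\varepsilon)=O(\varepsilon^{1/(2q)})$. □

## 6 Conclusions

Theorem 4.1 and Proposition 5.1 show that a prescribed lexicographic derivative of an ODE solution in $n$ variables needs exactly $n$ nested limits in the worst case. By this measure, the sensitivity system of [5] is no easier to solve than the definition of the derivative is to apply. The bound holds with randomization and $C^\infty$ coefficients, and it persists for deterministic methods when the reference trajectory is known exactly. Theorem 4.3 exhibits the same hierarchy in individual ODEs with polynomial-time computable data.

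These results delimit the regularity assumptions anticipated in [5]. For the family (5) with $n\ge2$, a convergent method exists on $\mathcal M_n(\mu)$ if and only if $\mu$ is quasianalytic. The lower bounds do not apply to the task of finding an arbitrary element of the generalized Jacobian, as Proposition 5.2 shows.

The scheme of Theorem 5.1 establishes convergence, but its step sizes are not practical. The least cost of a convergent scheme for analytic data has not been determined here.

## Appendix

A function on a compact interval is *piecewise analytic* iff the interval can be divided into finitely many closed pieces such that, on the interior of each piece, the function agrees with one that is analytic near the closed piece. The following lemma is a form of the non-Zenoness theorem of Khan and Barton [6]. A short proof is included for completeness.

**Lemma A.1** *Along a solution of an analytically abs-factorable ODE on a compact interval, every member $v_i$ of the defining list is piecewise analytic.*

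*Proof* Fix a time $t^*$, and let $\mathbf x^*$ be the state at that time. For a formal power series $u$ in $s=t-t^*$, define $|u|$ to be $u$ multiplied by the sign of its first nonzero coefficient, with $|0|:=0$. This operation preserves congruence modulo $s^r$ for each $r$, as does composition with an analytic function. The Picard operator therefore acts on formal series with the constant term $\mathbf x^*$, and turns congruence modulo $s^r$ into congruence modulo $s^{r+1}$. Hence, it has a formal fixed point.

Replace each absolute value by multiplication by the sign that its argument has at this fixed point, using $+1$ for the zero series. The resulting ODE is analytic near $(t^*,\mathbf x^*)$. The fixed point is its unique formal solution, and is thus the Taylor series of its analytic solution. Along this solution, each signed argument has a Taylor series that is zero or has a positive leading coefficient. All signed arguments are therefore nonnegative on some interval $[t^*,t^*+\varepsilon]$.

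On this interval, the analytic solution also solves the original ODE, with the same values $v_i$. By uniqueness, it coincides with the given solution. Reversing time gives the same conclusion to the left of $t^*$, and compactness yields a finite partition. □

The following example shows that direct discretization of the sensitivity system can converge to the wrong value, even for polynomial data.

*Example A.1* Consider the ODE $\dot x=2t+|x-t^2|$, with $x(0)=c$. For $c\ge0$, its solution is $t^2+c\,\mathrm e^t$, and so $\Xi=\mathrm e$.

Apply Euler's method to (1) and (2) with $c=0$ and the step $h=1/N$. The deviations $u_i:=x_i-(ih)^2$ satisfy $u_0=0$ and $u_{i+1}=u_i+h|u_i|-h^2$. Thus, $u_i<0$ for each $i\ge1$. The computed sensitivity is $(1+h)(1-h)^{N-1}$, which converges to $1/\mathrm e$.
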